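# On the Smallest Possible Dimension of Linear Arrangements Representing Kronecker Powers and Algebraic Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest dimension in which a concept class can be represented by Euclidean half spaces, also known as its sign-rank. We give a one-parameter family of lower bounds that contains Forster's spectral bound, and a construction of arrangements that complements it. For almost every $m\times n$ sign matrix, whatever its shape, the two determine the exponential growth rate $\rho$ of the dimension of its Kronecker powers up to an absolute constant factor. In particular, $1/\log\rho\sim 1/\log m+1/\log n$ as $m,n\to\infty$. The same tools show that parities of $k$ out of $n$ variables have dimension $(n/k)^{(1\pm o(1))k}$ for $k=o(n)$, that quadratic polynomials in $n$ variables over $\mathbb F_2$ have dimension $2^{n-\Theta(\sqrt n)}$, and that the projective plane over a prime field has dimension $\Theta(N^{1/4})$, where $N$ is its number of points.

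## 1 Introduction

A learning algorithm that fixes a feature map and then searches for a separating hyper-plane needs enough features to express every possible target. Ben-David, Eiron and Simon [4] showed by counting that most concept classes need very many. For a concrete class, the number is much harder to find. We identify a finite class with a *sign matrix*, that is, a matrix with entries $\pm1$, and use the following notion.

**Definition 1.** *Let $M\in\mathbb R^{m\times n}$ have no zero entries. A $d$-dimensional* linear arrangement *representing $M$ consists of vectors $u_1,\dots,u_m,v_1,\dots,v_n\in\mathbb R^d$ with $M_{i,j}\langle u_i,v_j\rangle>0$ for all $i,j$. The smallest possible $d$ is denoted by $\dim(M)$. The* rate *of a sign matrix $A$ is*
$$\rho(A)=\lim_{k\to\infty}\dim(A^{\otimes k})^{1/k}.$$

Two remarks explain the interest in these quantities.

- Up to an additive constant, $\log_2\dim(A)$ is the unbounded-error communication complexity of $A$ [13].
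- The Kronecker power $A^{\otimes k}$ describes the exclusive-or of $k$ concepts applied to $k$ separate instances. Thus $\rho(A)$ is the factor by which each further concept enlarges the feature space in the long run.

Forster [9] proved that $\dim(A)\ge\sqrt{mn}/\|A\|$. His method underlies most later lower bounds, for instance those in [2, 10, 14]; see [8] for a recent account. Forster and Simon [11] refined it by using all singular values. They also represented the Hadamard matrix $H_n=H_1^{\otimes n}$ in dimension $3^{n/2}$ for even $n$, which shows that the dimension is not multiplicative. They asked for general bounds that are at least approximately tight.

For Kronecker powers, the available methods leave a quadratic gap. If $A$ is a random $m\times n$ sign matrix with $n\le m$, the spectral bounds give $\rho(A)=\Omega(\sqrt n)$, and the trivial arrangement gives $\rho(A)\le n$. Counting [1] does not help, because $mn$ bits describe all powers of $A$.

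We close this gap for every shape. Put
$$D_\theta(m,n)=\min\bigl\{(1+(1-\theta)m)^{\theta},\ (1+\theta n)^{1-\theta}\bigr\},\qquad D(m,n)=\max_{0\le\theta\le1}D_\theta(m,n).\tag{1}$$
Our main result, Theorem 5, states that
$$D(m,n)/321\ \le\ \rho(A)\ \le\ 2D(m,n).$$
The upper bound holds for every $m\times n$ sign matrix. The lower bound holds for all but a fraction $2e^{-2\min\{m,n\}}$ of them.

The methods also apply to classes that are not Kronecker powers. The table gives orders of magnitude, with $\alpha\ge1$ and $k\ge2$ fixed.

| Quantity | Spectral bound | Standard arrangement | This paper |
|---|---|---|---|
| rate of a random $\lceil n^\alpha\rceil\times n$ matrix | $n^{1/2}$ | $n$ | $n^{\alpha/(\alpha+1)}$ |
| dimension of parities of $k$ out of $n$ variables | $n^{k/2}$ | $n^k$ | between $n^k/\log^k n$ and $n^k/\log^{k-1}n$ |
| dimension of quadratic polynomials on $\mathbb F_2^n$ | $2^{n/2}$ | $2^n$ | $2^{n-\Theta(\sqrt n)}$ |
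| dimension of the $N$-point plane over a prime field | $N^{1/4}$ | $N^{1/2}$ | $N^{1/4}$ |

In Section 3, we place Forster's bound in a continuous family of lower bounds, all of them multiplicative under Kronecker products. Section 4 constructs arrangements. Its key observation is that cutting a matrix into an $a\times b$ grid of blocks costs a factor of only $a+b-1$ in the dimension. In Section 5, the two sides meet for almost all matrices. Section 6 treats sparse parities, juntas, decision trees and quadratic polynomials, and Section 7 treats projective spaces. We do not obtain tight bounds for an arbitrary matrix. This and other questions are discussed in Section 8.

## 2 Preliminaries

We write $\|M\|$ for the spectral norm and $\|c\|_2$ for the Euclidean norm. For $z\in\mathbb R^m$, $M\in\mathbb R^{m\times n}$ and $q\ge1$, let
$$|z|_q=\Bigl(\frac1m\sum_i|z_i|^q\Bigr)^{1/q},\qquad \Lambda_q(M)=\max_{\|c\|_2=1}|Mc|_q .$$
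Thus $\Lambda_2(M)=\|M\|/\sqrt m$. When the columns of $M$ are characters of a group, $\Lambda_q(M)$ is a $\Lambda(q)$-constant in the sense of Rudin [15].

The matrix $H_1$ has rows $(1,1)$ and $(1,-1)$, and $H_n=H_1^{\otimes n}$. By $S_n$ we denote the $2^n\times n$ matrix whose rows are all sign vectors of length $n$.

**Fact 1.** *The number $\dim(M)$ is the least rank of a real matrix with the sign pattern of $M$.*

Consequently, the dimension is unchanged when we transpose a matrix, or repeat or negate rows or columns. It does not increase when we pass to a submatrix. Moreover, $\dim(M\otimes M')\le\dim(M)\dim(M')$. The limit in Definition 1 therefore exists, and
$$\dim(A^{\otimes k})\ge\rho(A)^k=\rho(A^{\otimes k})\qquad\text{for all }k .$$

We rely on three known results.

**Theorem 1 (Forster [9]).** *Let $v_1,\dots,v_n\in\mathbb R^d$, $n\ge d$, be such that any $d$ of them are linearly independent. Then there is an invertible matrix $T$ for which the unit vectors $w_j=Tv_j/\|Tv_j\|_2$ satisfy $\sum_jw_jw_j^\top=(n/d)\,\mathrm I_d$.*

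**Theorem 2 (Bonami [7]).** *If $f:\{-1,+1\}^n\to\mathbb R$ is a polynomial of degree at most $k$ and $q\ge2$, then $|f|_q^2\le(q-1)^k|f|_2^2$.*

**Fact 2** (see [17], Section 4.4). *A uniformly random $t\times n$ sign matrix $A$ satisfies $\Pr[\|A\|>2\tau]\le9^{t+n}e^{-\tau^2/2}$ for every $\tau>0$.*

The last fact follows from Hoeffding's inequality, applied to $x^\top Ay$ for $x$ and $y$ in $1/4$-nets of the two unit spheres.

## 3 A Family of Lower Bounds on the Dimension

Let $|M_{i,j}|\ge1$ for all $i,j$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M$. The bound of [11] says that $d=\dim(M)$ satisfies $d\sum_{i\le d}\sigma_i^2\ge mn$. For $d\le n\le m$, the sum is always at least $dm$. Hence this condition never certifies a dimension above $\lceil\sqrt n\rceil$. Higher moments remove that limitation.

**Theorem 3.** *Let $M\in\mathbb R^{m\times n}$ satisfy $|M_{i,j}|\ge1$ for all $i,j$. Then, for every real $q\ge2$,*
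$$\dim(M)\ \ge\ \left(\frac{n}{\Lambda_q(M)^2}\right)^{q/(q+2)}.$$

*Proof.* Take an arrangement of dimension $d=\dim(M)\le n$. Its defining inequalities are strict, so we may perturb the $v_j$ until any $d$ of them are independent. Apply the matrix $T$ of Theorem 1 to the $v_j$, apply $(T^\top)^{-1}$ to the $u_i$, and scale all vectors to unit length. No sign changes, and now $\sum_jv_jv_j^\top=(n/d)\,\mathrm I_d$.

Define $L\in\mathbb R^{m\times n}$ and $P\in\mathbb R^{n\times n}$ by
$$L_{i,j}=\langle u_i,v_j\rangle,\qquad P_{j,l}=\frac dn\langle v_j,v_l\rangle .$$
Write $\mathbb E$ for the average over all pairs $(i,j)$, and let $\mu=\mathbb E|L_{i,j}|$ be the average margin. The normalization has two consequences.

**Property 1.** We have $|L_{i,j}|\le1$ and $\mathbb E L_{i,j}^2=1/d$. Hence $\mu\ge1/d$.

**Property 2.** The matrix $P$ is an orthogonal projection with $LP=L$. Each of its columns has squared length $P_{j,j}=d/n$. Hence each column $z$ of $MP$ satisfies $|z|_q\le\Lambda_q(M)\sqrt{d/n}$.

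Let $1/q+1/q'=1$. Since $M_{i,j}L_{i,j}\ge|L_{i,j}|$, Property 2 and Hölder's inequality give
$$\mu\le\mathbb E\,M_{i,j}L_{i,j}=\mathbb E\,(MP)_{i,j}L_{i,j}\le\Lambda_q(M)\sqrt{d/n}\,\bigl(\mathbb E|L_{i,j}|^{q'}\bigr)^{1/q'}.$$
By Property 1, the last factor is at most $\mu^{1/q'}$. Therefore
$$d^{-1/q}\le\mu^{1/q}\le\Lambda_q(M)\sqrt{d/n},$$
and so $d^{1+2/q}\ge n/\Lambda_q(M)^2$. ∎

Theorem 3 can be applied to $M^\top$ as well. We combine the two ranges in one parameter $\theta\in(0,1)$. For $\theta\le1/2$, let
$$B_\theta(M)=\left(\frac n{\Lambda_q(M)^2}\right)^{1-\theta},\qquad\text{where } q=\frac{2(1-\theta)}\theta .$$
For $\theta\ge1/2$, let $B_\theta(M)=B_{1-\theta}(M^\top)$. At $\theta=1/2$, both definitions give Forster's bound $\sqrt{mn}/\|M\|$. Theorem 3 says that $\dim(M)\ge B_\theta(M)$ for all $\theta$.

The next lemma is the tensorization principle of Bonami [7] and Beckner [3]. We include its short proof.

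**Lemma 1.** *For $q\ge2$, we have $\Lambda_q(M\otimes M')=\Lambda_q(M)\Lambda_q(M')$. Hence $B_\theta(M\otimes M')=B_\theta(M)B_\theta(M')$.*

*Proof.* Product vectors give the inequality "$\ge$". For the converse, let $c=(c_{j,j'})$ be a unit vector, and put $f_j(i')=\sum_{j'}M'_{i',j'}c_{j,j'}$. We first average over the rows of $M$ with $i'$ fixed, and then use the triangle inequality for $|\cdot|_{q/2}$:
$$|(M\otimes M')c|_q^2\le\Lambda_q(M)^2\Bigl|\sum_jf_j^2\Bigr|_{q/2}\le\Lambda_q(M)^2\sum_j|f_j|_q^2\le\Lambda_q(M)^2\Lambda_q(M')^2 .\qquad∎$$

**Corollary 1.** *If $M$ has the sign pattern $A$ and $|M_{i,j}|\ge1$ for all $i,j$, then $\rho(A)\ge\sup_\theta B_\theta(M)$.*

## 4 Nontrivial Arrangements for Kronecker Powers

Suppose that a matrix is cut into an $a\times b$ grid of blocks. The obvious arrangement gives each block its own coordinates. We show that all blocks on an anti-diagonal can share their coordinates. The quadratic exponents that make this possible are borrowed from Strassen's degeneration of the matrix multiplication tensor to a diagonal tensor [16].

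**Lemma 2.** *Let the rows of a sign matrix $A$ be partitioned into $a$ classes and its columns into $b$ classes. If each of the resulting blocks has dimension at most $r$, then*
$$\dim(A)\le(a+b-1)\,r .$$

*Proof.* Number the row classes $0,\dots,a-1$ and the column classes $0,\dots,b-1$. Choose an $r$-dimensional arrangement for every block. For a row $i$ and a column class $t$, let $u_{i,t}$ be the vector of $i$ in the corresponding block. Define $v_{j,s}$ likewise for a column $j$ and a row class $s$. A vector whose class index is out of range is taken to be zero.

Let $\varepsilon>0$. To a row $i$ of class $s$ and a column $j$ of class $t$ we assign the concatenated vectors
$$u_i=\bigl(\varepsilon^{(\ell-2s)^2}u_{i,\ell-s}\bigr)_{\ell=0}^{a+b-2},\qquad v_j=\bigl(\varepsilon^{(\ell-2t)^2}v_{j,\ell-t}\bigr)_{\ell=0}^{a+b-2}.$$
We have
$$(\ell-2s)^2+(\ell-2t)^2=2(s-t)^2+2(\ell-s-t)^2 .$$
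Thus the term $\ell=s+t$ has the strictly smallest exponent in the scalar product, and
$$\langle u_i,v_j\rangle=\varepsilon^{2(s-t)^2}\bigl(\langle u_{i,t},v_{j,s}\rangle+O(\varepsilon^2)\bigr).$$
The number $\langle u_{i,t},v_{j,s}\rangle$ is nonzero and has the sign $A_{i,j}$. There are finitely many pairs $(i,j)$, so a sufficiently small $\varepsilon$ works for all of them. ∎

**Corollary 2.** *If the sign matrix $A$ has $m$ rows and the sign matrix $A'$ has $n'$ columns, then $\dim(A\otimes A')\le m+n'-1$.*

*Proof.* Classify the rows $(i,i')$ by $i$ and the columns $(j,j')$ by $j'$. Within a block, the entries $A_{i,j}A'_{i',j'}$ form a matrix of rank one. ∎

As a special case, which we need in Section 6, the gap left in [11] for Hadamard matrices shrinks to a constant factor:
$$2^{n/2}\le\dim(H_n)\le2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}-1 .\tag{2}$$

The factor $a+b-1$ in Lemma 2 cannot be lowered for any $a$ and $b$.

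**Lemma 3.** *Every sign matrix $A$ satisfies $\dim(A\otimes S_b)\ge\dim(A)+b-1$. In particular, $\dim(S_a^\top\otimes S_b)=a+b-1$.*

*Proof.* Take a $d$-dimensional arrangement $u_{(i,z)},v_{(j,l)}$ for $A\otimes S_b$. Fix a column $j_0$ of $A$, and put $w_l=v_{(j_0,l)}$ for $l=2,\dots,b$. For each $i$, consider the points
$$\bigl(\langle u_{(i,z)},w_l\rangle\bigr)_{l=2}^b,\qquad z\in\{-1,+1\}^b,\ z_1=+1 .$$
They meet every open orthant of $\mathbb R^{b-1}$, so no nonzero linear form is nonnegative on all of them. It follows that the $w_l$ are linearly independent and that the origin lies in the convex hull of these points.

Thus some convex combination $\bar u_i$ of the vectors $u_{(i,z)}$ with $z_1=+1$ is orthogonal to all $w_l$. The product $\langle\bar u_i,v_{(j,1)}\rangle$ has the sign $A_{i,j}$, and the $\bar u_i$ span at most $d-b+1$ dimensions. Fact 1 gives the first claim.

With $A=(1)$ we obtain $\dim(S_a)=a$. The second claim now follows from the first and from Corollary 2. ∎

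To match the bounds $B_\theta$ for all $\theta$, we apply Lemma 2 repeatedly.

**Definition 2.** *A sign matrix has a* grid scheme *with the empty profile if its rank is one. It has a grid scheme with profile $(a_1,b_1),\dots,(a_r,b_r)$ if its rows can be partitioned into at most $a_1$ classes, and its columns into at most $b_1$ classes, so that every block has a grid scheme with profile $(a_2,b_2),\dots,(a_r,b_r)$. The* cost *of the scheme is the pair $(\prod_ta_t,\prod_tb_t)$. For $0\le\theta\le1$, let*
$$U_\theta(A)=\min\{a^\theta b^{1-\theta}:\ A\text{ has a grid scheme of cost }(a,b)\}.$$

A grid scheme can be viewed as a deterministic protocol in which the row player and the column player speak simultaneously in each round. Induction on the number of rounds gives two properties.

First, by Lemma 2,
$$\dim(A)\le\prod_t(a_t+b_t-1).\tag{3}$$
Second, schemes for $A$ and $A'$ with equally many rounds combine to a scheme for $A\otimes A'$ with profile $(a_ta'_t,b_tb'_t)_t$. Idle rounds $(1,1)$ may be inserted anywhere, so the costs of any two schemes can be multiplied. In particular,
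$$U_\theta(A\otimes A')\le U_\theta(A)\,U_\theta(A').\tag{4}$$

The main result of this section is the counterpart of Corollary 1.

**Theorem 4.** *Every sign matrix $A$ satisfies $\rho(A)\le\max_{0\le\theta\le1}U_\theta(A)$.*

*Proof.* We first show that a scheme of cost $(a,b)$ implies
$$\rho(A)\le2\max\{a,b\}.\tag{5}$$
Let the scheme have $r$ rounds. Run it on $k$ copies of $A$, delaying copy number $c$ by $c-1$ idle rounds. This gives a scheme for $A^{\otimes k}$ with $k+r-1$ rounds. In each round, the active copies are at different stages. The round therefore has at most $a$ row classes and at most $b$ column classes. By (3), $\dim(A^{\otimes k})\le(a+b)^{k+r-1}$, which proves (5).

Next we balance the two costs. Let $A$ have size $m\times n$. The costs $(m,1)$ and $(1,n)$ are always available. Hence only the finitely many costs $(a^{(1)},b^{(1)}),\dots,(a^{(s)},b^{(s)})$ with $a^{(h)}\le m$ and $b^{(h)}\le n$ matter in Definition 2. Put $U=\max_\theta U_\theta(A)$. By the minimax theorem, there is a probability vector $\pi$ such that
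$$\sum_h\pi_h\ln a^{(h)}\le\ln U\qquad\text{and}\qquad\sum_h\pi_h\ln b^{(h)}\le\ln U .$$
For an integer $\ell$, use scheme number $h$ on $\lceil\pi_h\ell\rceil$ copies of $A$. We obtain a scheme for a power of $A$ with at least $\ell$ factors, and both of its costs are at most $(mn)^sU^\ell$. Applying (5) to this power gives $\rho(A)^\ell\le2(mn)^sU^\ell$. Now let $\ell\to\infty$. ∎

## 5 Matching Bounds for Almost All Matrices

For every sign matrix, we now know that
$$\sup_\theta B_\theta(A)\le\rho(A)\le\max_\theta U_\theta(A).$$
For almost all matrices, the functions $B_\theta$ and $U_\theta$ can both be compared with the function $D_\theta$ from (1), uniformly in $\theta$. This leads to our main result.

**Theorem 5.** *For all $m,n$, there is a set $\mathcal G_{m,n}$ that contains all but a fraction $2e^{-2\min\{m,n\}}$ of the $m\times n$ sign matrices, such that the following holds.*

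1. *Every $m\times n$ sign matrix $A$ satisfies $\rho(A)\le2D(m,n)$.*
2. *Every $A\in\mathcal G_{m,n}$ satisfies $\dim(A^{\otimes k})\ge(D(m,n)/321)^k$ for all $k$.*
3. *Let $A_h\in\mathcal G_{m_h,n_h}$ for $h=1,\dots,s$, and put $\Delta=\max_\theta\prod_hD_\theta(m_h,n_h)$. Then*
$$321^{-s}\Delta\le\rho(A_1\otimes\cdots\otimes A_s)\le2^s\Delta .$$

The proof needs one lemma for each direction.

**Lemma 4.** *Every $m\times n$ sign matrix $A$ satisfies $U_\theta(A)\le2D_\theta(m,n)$ for all $\theta\in[0,1]$.*

*Proof.* By symmetry, it suffices to prove $U_\theta(A)\le2(1+\theta n)^{1-\theta}$. For $\theta=0$, use the cost $(m,1)$.

Otherwise let $g=\lceil1/\theta\rceil$. In the first round, split the columns into $b=\lceil n/g\rceil\le1+\theta n$ groups of size at most $g$. In the second round, classify the rows by their restriction to the current group, up to a global sign. There are at most $a=2^{g-1}$ classes, and every block has rank one. Finally, $a^\theta\le2$. ∎

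Estimates like the next one are classical [5]. We give a proof because we need all $q$ simultaneously.

**Lemma 5.** *With probability at least $1-e^{-2n}$, a uniformly random $m\times n$ sign matrix $A$ satisfies*
$$\Lambda_q(A)^2\le80\,(nm^{-2/q}+q)\qquad\text{for all }q\ge2 .\tag{6}$$

*Proof.* Put $\lambda_t=\ln(em/t)\ge1$ for $1\le t\le m$. There are at most $e^{t\lambda_t}$ sets $I$ of $t$ rows. Apply Fact 2 to each submatrix $A_I$, with $\tau^2=10(n+t\lambda_t)$. The probability that
$$\|A_I\|^2\le40\,(n+|I|\lambda_{|I|})\tag{7}$$
fails for some nonempty $I$ is at most
$$\sum_{t=1}^me^{t\lambda_t}\,9^{t+n}\,e^{-5(n+t\lambda_t)}\le\sum_{t\ge1}e^{-2n-t}\le e^{-2n}.$$

Assume that (7) holds for all $I$. Let $\|c\|_2=1$, and let $z_1\ge\dots\ge z_m$ be the absolute values of the entries of $Ac$. By (7),
$$z_1^2+\dots+z_t^2\le40(n+t\lambda_t)\qquad\text{for all }t.$$
The sequence $t\lambda_t$ is increasing. Let $t_0$ be the largest $t\le m$ with $t\lambda_t\le n$, or $0$ if there is none. Write $z=z'+z''$, where $z'$ keeps the first $t_0$ entries of $z$ and $z''$ keeps the others.

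We have $\|z'\|_2^2\le80n$, so $|z'|_q^2\le80nm^{-2/q}$. For $t>t_0$, we have $tz_t^2\le80t\lambda_t$. Hence
$$|z''|_q^2\le80\Bigl(\int_0^1(1+\ln(1/x))^{q/2}\,dx\Bigr)^{2/q}\le80\bigl(1+\Gamma(q/2+1)^{2/q}\bigr)\le80q ,$$
where we used $\Gamma(y+1)\le y^y$ for $y\ge1$. The supports of $z'$ and $z''$ are disjoint and $q\ge2$, so $|z|_q^2\le|z'|_q^2+|z''|_q^2$. ∎

*Proof of Theorem 5.* Part 1 follows from Theorem 4 and Lemma 4.

Let $\mathcal G_{m,n}$ consist of the matrices $A$ such that $A$ satisfies (6) and $A^\top$ satisfies (6) with $m$ and $n$ exchanged. By Lemma 5, this set has the required size. We claim that each $A\in\mathcal G_{m,n}$ satisfies
$$B_\theta(A)\ge D_\theta(m,n)/321\qquad\text{for all }\theta\in(0,1).\tag{8}$$
Since $D_\theta(m,n)=D_{1-\theta}(n,m)$, we may assume $\theta\le1/2$. Let $q=2(1-\theta)/\theta$ and $X=n/\Lambda_q(A)^2$, so that $B_\theta(A)=X^{1-\theta}$. The Cauchy–Schwarz inequality gives $X\ge1$.

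If $q\le nm^{-2/q}$, then (6) gives $X\ge m^{2/q}/160$. Hence
$$B_\theta(A)\ge\frac{m^\theta}{160}\ge\frac{(2m)^\theta}{160\sqrt2}\ge\frac{D_\theta(m,n)}{321}.$$
Otherwise (6) gives $X\ge n/(160q)\ge\theta n/320$. Together with $X\ge1$, this yields $321X\ge1+\theta n$, and (8) follows again.

Part 2 follows from (8), Corollary 1 and the continuity of $D_\theta$ in $\theta$. The lower bound in Part 3 follows in the same way with Lemma 1. The upper bound follows from Theorem 4, inequality (4) and Lemma 4. ∎

It remains to evaluate $D(m,n)$.

**Corollary 3.** *Let $n\le m$, $A\in\mathcal G_{m,n}$ and $n\to\infty$.*

1. *If $m=\lceil n^\alpha\rceil$ for a fixed $\alpha\ge1$, then $\rho(A)=\Theta(n^{\alpha/(\alpha+1)})$.*
2. *If $m\ge n^{\ln n}$, then $\rho(A)=\Theta(n/\ln n)$.*
3. *Uniformly in $m$,*
$$\frac1{\ln\rho(A)}=(1+o(1))\Bigl(\frac1{\ln m}+\frac1{\ln n}\Bigr).$$

*Proof.* Let $\theta_0=\ln n/\ln(mn)\le1/2$ and $G=m^{\theta_0}=n^{1-\theta_0}\ge\sqrt n$. For $\theta\le\theta_0$, the first term in (1) is at most $2G$. For $\theta\ge\theta_0$, the second term is at most $2G$. At $\theta=\theta_0$, both are at least $\theta_0G$. Thus
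$$\theta_0G\le D(m,n)\le2G,\tag{9}$$
which proves Part 1.

For $\theta\le1/\ln n$, the second term in (1) is at most $1+n/\ln n$. For larger $\theta$, we have $\theta n\ge\sqrt n$, so this term is at most $2\theta n\cdot n^{-\theta/2}\le4n/(e\ln n)$. Hence
$$D(m,n)=O(n/\ln n)\qquad\text{for all }m.\tag{10}$$
If $\theta_0\le1/\ln n$, then $n/e\le G\le n$, and the choice $\theta=1/\ln n$ gives $D(m,n)=\Omega(n/\ln n)$. This proves Part 2.

In the case $\theta_0\le1/\ln n$, these estimates also give $\ln D(m,n)=\ln G+O(\ln\ln n)$. In the case $\theta_0>1/\ln n$, the same follows from (9). Part 3 follows because $1/\ln G=1/\ln m+1/\ln n$. ∎

For fixed $\theta\le1/2$ and $\alpha=(1-\theta)/\theta$, the matrices in Part 1 satisfy $\rho(A)=O(B_\theta(A))$, and $B_\theta(A)$ tends to infinity. Their powers show that the exponent $q/(q+2)$ in Theorem 3 is optimal for every $q\ge2$.

## 6 Sparse Parities and Quadratic Polynomials

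Let $P_{n,k}$ be the matrix whose rows are the vectors $x\in\{-1,+1\}^n$, whose columns are the $k$-element sets $J\subseteq\{1,\dots,n\}$, and whose entries are $\prod_{j\in J}x_j$. The spectral bound gives $\dim(P_{n,k})\ge\binom nk^{1/2}$. For $k=o(n)$, the true value is close to the trivial upper bound $\binom nk$.

**Theorem 6.** *There is an absolute constant $C$ such that, for $1\le k\le n/2$ and $\nu=n/k$,*
$$\left(\frac{\nu}{e(1+2\ln\nu)}\right)^k\le\dim(P_{n,k})\le\left(\frac{C\nu}{\ln\nu}\right)^k\ln\nu .$$

*Proof.* The columns of $P_{n,k}$ are orthonormal polynomials of degree $k$, and there are at least $\nu^k$ of them. By Theorem 2, $\Lambda_q(P_{n,k})^2\le(q-1)^k$. For $q=2+2\ln\nu$, we have $\nu^{-2/(q+2)}\ge1/e$. The bound of Theorem 3 is therefore at least
$$\left(\frac\nu{q-1}\right)^{kq/(q+2)}\ge\left(\frac\nu{e(q-1)}\right)^k .$$

For the upper bound, let $g=\lceil\frac12\log_2\nu\rceil$. Split $\{1,\dots,n\}$ into $k$ intervals of length at most $\lceil\nu\rceil$. Split each interval into at most $h=\lceil\lceil\nu\rceil/g\rceil$ cells of size at most $g$. Write $J=\{j_1<\dots<j_k\}$, and consider the following grid scheme.

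- In round $0$, classify the columns by the intervals that contain $j_1,\dots,j_k$. There are at most $\binom{2k-1}k\le4^k$ classes.
- In round $t=1,\dots,k$, classify the columns by the cell of $j_t$ if $t<k$, and by $j_k$ itself if $t=k$. For $t\ge2$, classify the rows at the same time by their bits in the cell of $j_{t-1}$. This cell is already fixed in the current block.

In a final block, $x_{j_1}\cdots x_{j_{k-1}}$ depends only on the column, and $x_{j_k}$ depends only on the row. The block therefore has rank one. By (3),
$$\dim(P_{n,k})\le4^k(h+2^g)^{k-1}(\lceil\nu\rceil+2^g).$$
Since $2^g\le2\sqrt\nu$, we have $h+2^g=O(\nu/\ln\nu)$, and the last factor is $O(\nu)$. ∎

**Corollary 4.** *As $n/k\to\infty$, each of the following classes over $n$ Boolean variables has dimension $(n/k)^{(1\pm o(1))k}$: parities of $k$ variables, functions that depend on at most $k$ variables, and decision trees with at most $2^k$ leaves.*

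*Proof.* Each class contains the previous one, so Theorem 6 gives the lower bounds. A tree with at most $2^k$ leaves is a $k$-decision list [6], and hence the sign of a polynomial of degree at most $k$. The monomials give an arrangement of dimension $\sum_{i\le k}\binom ni\le(en/k)^k$. ∎

We also obtain a direct product theorem in terms of the VC-dimension.

**Corollary 5.** *A sign matrix $A$ of VC-dimension $v\ge2$ satisfies $\rho(A)\ge v/(e(1+2\ln v))$. This is optimal up to a constant factor, since $\rho(S_v)=O(v/\ln v)$.*

*Proof.* The matrix $A$ contains $S_v=P_{v,1}$ or its transpose. The lower bound in Theorem 6 was obtained from some $B_\theta$, so it holds for the rate by Corollary 1. The upper bound follows from Theorem 5 and (10). ∎

Thus $S_v\otimes S_v$ needs $\Omega(v^2/\ln^2v)$ dimensions, whereas $S_v^\top\otimes S_v$ needs exactly $2v-1$ by Lemma 3.

By (2), the linear functions on $\mathbb F_2^n$ have dimension $\Theta(2^{n/2})$. The picture changes at degree two. Let $R_n$ have a row for each multilinear polynomial $f$ of degree at most two over $\mathbb F_2$, a column for each $y\in\mathbb F_2^n$, and entries $(-1)^{f(y)}$.

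**Theorem 7.** *For $n\ge4$, we have $2^{n-3\sqrt n}\le\dim(R_n)\le2^{n-\sqrt n/2+3}$.*

*Proof.* We bound $\Lambda_q(R_n)$ for even $q$ by means of self-dual codes, which play the same role in the study of stabilizer states [12]. Let $\|c\|_2=1$. Expand $|R_nc|_q^q$ as a sum over tuples $(y_1,\dots,y_q)$, and regard each tuple as the rows of a matrix $Y\in\mathbb F_2^{q\times n}$. The average of $(-1)^{f(y_1)+\dots+f(y_q)}$ over $f$ vanishes unless $Y^\top Y=0$.

If $Y^\top Y=0$, the columns of $Y$ span a code $K\subseteq K^\perp$. Such a code extends to a self-dual one. Indeed, if $K$ has dimension below $q/2$, then $K^\perp/K$ has dimension at least two. The map $z\mapsto\langle z,z\rangle$ is linear, so it vanishes at some $z\in K^\perp\setminus K$, which can be added to $K$. It follows that
$$|R_nc|_q^q\le\sum_{K=K^\perp}\ \sum_{Y\in K^n}\ \prod_{i=1}^q|c_{y_i}| .$$

Fix a self-dual code $K$, and choose a set $I$ of $q/2$ coordinates onto which $K$ projects bijectively. Then $K^\perp=K$ projects bijectively onto the complement of $I$. As $Y$ runs through $K^n$, each of the tuples $(y_i)_{i\in I}$ and $(y_i)_{i\notin I}$ therefore runs once through $(\mathbb F_2^n)^{q/2}$. By the Cauchy–Schwarz inequality, the inner sum is at most $1$.

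There are at most $2^{q^2/2}$ codes of dimension $q/2$, so $\Lambda_q(R_n)^2\le2^q$. Choose the even $q$ with $q\le\sqrt{2n}<q+2$. Theorem 3 gives
$$\log_2\dim(R_n)\ge\frac{q(n-q)}{q+2}\ge n-q-\frac{2n}{q+2}\ge n-3\sqrt n .$$

For the upper bound, let $\ell$ be the largest even integer with $\ell^2\le n$. Write $y=(y',y'')$ with $y'\in\mathbb F_2^\ell$. Classify the columns by $y''$, and the rows by the coefficients of the quadratic monomials in $y'$ alone. Since $\binom\ell2\le n-\ell$, there are at most $2^{n-\ell}$ classes on either side. Within a block,
$$f(y)=g(y')+\langle w,y'\rangle+w_0,$$
where $g$ is fixed and $(w,w_0)$ depends only on the row. Up to negating and repeating rows and columns, the block is $H_\ell$. Lemma 2 and (2) give $\dim(R_n)\le2^{n-\ell+1}\cdot2^{\ell/2+1}$, and $\ell>\sqrt n-2$. ∎

## 7 Projective Spaces

For $t\ge2$, let $A_{t,Q}$ be the sign matrix of points against hyper-planes in the $t$-dimensional projective space over $\mathbb F_Q$, with $+1$ for an incidence. The lower bound $Q^{(t-1)/2}$ on its dimension is known [2, 10]. For planes, the moment curve gives the upper bound $O(Q)$ [1]. We show that in many cases the lower bound has the right order.

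**Theorem 8.** *Let $Q=p^f$ with $p$ prime, and let $t\ge2$. Then*
$$Q^{(t-1)/2}\le\dim(A_{t,Q})\le C\,Q^{(t-1)/2},$$
*where one may take $C=12$ if $t$ is odd, $C=224$ if $Q$ is prime, and $C=16pf^2$ in all cases.*

*Proof.* We recall the lower bound first. Let $E$ be the $N\times N$ incidence matrix, let $J$ be the all-ones matrix, and let $\kappa\ge Q^{t-1}$ be the number of points on a hyper-plane. Then $N/\kappa>2$, and $EE^\top-Q^{t-1}\mathrm I_N$ is a multiple of $J$. The matrix $M=(N/\kappa)E-J$ has the required sign pattern and satisfies $|M_{i,j}|\ge1$. Its row and column sums vanish, so $\|M\|=(N/\kappa)Q^{(t-1)/2}$. Hence $B_{1/2}(M)\ge Q^{(t-1)/2}$.

For the upper bounds, represent each point by a vector $(x_0,\dots,x_t)$ with $x_0\in\{0,1\}$, and each hyper-plane by a vector $(y_0,\dots,y_t)$ with $y_1\in\{0,1\}$. Incidence means $\sum_ix_iy_i=0$. Put $h=\lfloor(t-1)/2\rfloor$. Classify the rows by $x_0,x_2,\dots,x_{h+1}$ and the columns by $y_1,y_{h+2},\dots,y_{2h+1}$. There are at most $2Q^h$ classes on either side. Within a block, each product $x_iy_i$ with $i\le2h+1$ has a constant factor.

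**Case 1: $t$ is odd.** In a block, the incidence condition reads $\alpha+\beta=0$, where $\alpha$ depends only on the row and $\beta$ only on the column. For an injection $\iota:\mathbb F_Q\to\mathbb Z$, the matrix with entries $\frac12-(\iota(\alpha)-\iota(-\beta))^2$ has the correct signs and rank at most $3$. Lemma 2 gives $\dim(A_{t,Q})\le12Q^h$.

**Case 2: $t$ is even and $Q$ is prime.** The product $x_ty_t$ remains to be handled. Let $w=\lceil\sqrt Q\rceil$. Identify $\mathbb F_Q$ with $\{0,\dots,Q-1\}$, and write
$$x_t=wx'+\xi,\qquad y_t=wy'+\eta,\qquad 0\le x',y',\xi,\eta<w .$$
Refine the row classes by $x'$ and the column classes by $y'$. In a block, incidence now means that $Q$ divides
$$z=\alpha+\beta+\xi\eta ,$$
where $\alpha,\beta\in\{0,\dots,Q-1\}$ depend only on the row and only on the column, respectively. Since $\xi\eta\le(w-1)^2<Q$, this happens exactly when $z\in\{0,Q,2Q\}$. Hence
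$$\tfrac12-\bigl(z(z-Q)(z-2Q)\bigr)^2$$
has the correct signs. For each column, it is a polynomial of degree at most $6$ in the two row variables $\alpha,\xi$. The block therefore has dimension at most $\binom82=28$. Lemma 2 gives
$$\dim(A_{t,Q})\le28\cdot4Q^hw\le224\,Q^{(t-1)/2}.$$

**Case 3: $t$ is even and $Q$ is arbitrary.** Identify $\mathbb F_Q$ with the polynomials of degree less than $f$ over $\mathbb F_p$, multiplied modulo an irreducible polynomial. Write $x_t=x'+\xi$ and $y_t=y'+\eta$, where $\xi$ and $\eta$ collect the terms of degree less than $\lceil f/2\rceil$. Refine the classes by $x'$ and $y'$, each of which takes at most $\sqrt Q$ values.

In a block, the incidence condition reads $\alpha+\be ta+\xi\eta=0$, with $\alpha$ depending on the row and $\beta$ on the column. Since $\xi\eta$ has degree less than $f$, this is an identity of polynomials without any reduction. It can be tested at $f$ distinct points $\tau$ of an extension field $F$ of $\mathbb F_p$ with $f\le|F|\le pf$. For an injection $\iota:F\to\mathbb Z$, put
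$$Z_\tau=\sum_{\zeta\in F}\mathbf 1[\xi(\tau)=\zeta]\,\Bigl(\iota(\alpha(\tau))-\iota(-\beta(\tau)-\zeta\,\eta(\tau))\Bigr)^2 .$$
This is a nonnegative integer matrix of rank at most $3|F|$. It vanishes exactly where the test at $\tau$ succeeds. Thus $\frac12-\sum_\tau Z_\tau$ has the correct signs and rank at most $3pf^2+1\le4pf^2$. There are at most $2Q^{(t-1)/2}$ classes on either side, and Lemma 2 completes the proof. ∎

**Corollary 6.** *The projective plane over a prime field has dimension $\Theta(N^{1/4})$, where $N$ is its number of points. Over fields of a fixed characteristic, its dimension is between $\Omega(N^{1/4})$ and $O(N^{1/4}\log^2N)$.*

## 8 Open Problems

The question from [11] about tight bounds for an arbitrary matrix remains open. Theorem 5 suggests a version for rates: is $\rho(A)$ polynomially bounded in terms of the best lower bound on the rate that Theorem 3 gives for reweighted submatrices of the powers of $A$?

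Several smaller gaps remain. The bounds in Theorem 6 differ by a factor $C^k\ln(n/k)$. Theorem 8 does not determine the exponent for planes of order $p^2$. For a random $n\times n$ matrix $A$, our bounds give $\dim(A\otimes A)=\Theta(n)$, but they place $\dim(A^{\otimes3})$ only between $\Omega(n^{3/2})$ and $O(n^2)$.

Finally, Lemma 2 uses coordinates of very different sizes and gives no useful guarantee on the margin. We do not know whether the dimensions found here can be approached by arrangements whose margin is inverse polynomial in the size of the matrix.
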